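# Successive Convexification with a Collision-Free Guarantee among Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential convex programming (SCP) is routinely started from a trajectory that runs through obstacles, yet its convergence theory does not promise that the collision is ever removed. This paper gives such a guarantee in continuous time, without assuming that the iterates or multipliers are bounded. The proposed algorithm is a variant of Oguri's `SCvx*` in which all obstacles and all times share one slack variable. Among disjoint convex obstacles, and for a class of overlapping ones, it drives the penetration depth to zero at a geometric rate from almost every initial guess. When the flight time is free, the vehicle may have drag and limits on any number of derivatives. We also analyze the usual time-integrated penalty. With safeguarded multipliers and a curvature test, it succeeds from every initial guess for a velocity-controlled vehicle among smooth, disjoint, positively curved obstacles. For a vehicle controlled by acceleration or any higher derivative, three disjoint discs create colliding local minima at all large penalty weights.

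## I. Introduction

This paper asks when SCP turns a colliding initial guess into a collision-free trajectory. Tolerance of such guesses is a main attraction of `SCvx` [2], `GuSTO` [3], TrajOpt [4] and their successors [5]. The convergence results for these methods give stationarity for a penalized problem, and optimality conditions for the original problem only if the limit is feasible.

Oguri [1] introduced `SCvx*` to close this gap. It embeds `SCvx` in an augmented Lagrangian method and is demonstrated on a quadrotor flying between cylinders. Its analysis, however, assumes that the multipliers remain bounded [1, Lemma 1]. When the weights grow geometrically, that assumption already implies asymptotic feasibility. What is missing is a guarantee that can be checked from the vehicle and the obstacles.

The closest results are the following. Liu, Lin and Tomizuka [6] prove convergence from any initial guess among disjoint convex obstacles. Their constraints are imposed at finitely many waypoints, so consecutive waypoints may lie on opposite sides of an obstacle. Werner, Marcucci and Rus [7] compute minimum-time trajectories with continuous-time safety, but require a collision-free initial path. Bergman and Axehill [8] introduce obstacles gradually by homotopy, an idea that underlies our algorithm. Navigation functions [9] give almost-global guarantees for feedback laws rather than trajectory optimizers.

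This paper makes three contributions.

1. With one shared slack, the iteration reaches depth $\epsilon$ in $O(\log(1/\epsilon))$ convex programs from almost every initial guess and any initial weight. The cost and the multiplier stay bounded (Theorem 1).
2. With the time-integrated penalty and velocity control, every local minimizer has depth $O((1+\text{cost})/\text{weight})$. This yields a feasibility guarantee from every initial guess (Theorem 2).
3. The second result fails for every higher order of control (Theorem 3), which is the reason for changing the penalty.

## II. Preliminary

### A. Problem Statement

Fix a dimension $d\ge2$, an order $r\ge1$, a workspace radius $D\in(0,\infty]$, and distinct points $x_{\rm ini},x_{\rm fin}$ of norm less than $D$. A trajectory $q\in H^r([0,1];\mathbb R^d)$ is *admissible* if it joins $x_{\rm ini}$ to $x_{\rm fin}$, satisfies $|q|\le D$, and has $q^{(i)}(0)=q^{(i)}(1)=0$ for $1\le i<r$.

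The obstacles are compact sets $O_j=\{h_j\ge0\}$, $j=1,\dots,m$. They lie in $\{|x|<D\}$ and contain neither endpoint. The *depth* of $q$ is
$$\chi(q)=\max_{j,t}\,[h_j(q(t))]_+,\qquad [y]_+=\max\{y,0\}.$$
We call $q$ *collision-free* if $\chi(q)=0$.

**Problem 1 (Obstacle Avoidance).** Minimize $f(q)$ over admissible $q$, subject to $h_j(q(t))\le0$ for all $j$ and $t$.

We consider two costs.

*Energy.* Here $f(q)=E(q)=\frac12\int_0^1|q^{(r)}|^2dt$.

*Flight time.* Let $\mathcal U_1,\dots,\mathcal U_r$ be compact convex neighborhoods of the origin, with gauges $\gamma_i$. Put $u_i=q^{(i)}$ for $i\ne2$, and $u_2=q''+k_D|q'|q'$ with drag coefficient $k_D\ge0$. Flying $q$ in time $T$ respects the vehicle's limits if $u_i/T^i\in\mathcal U_i$ for all $i\le r$. The least such time is
$$T(q)=\max_{i\le r}\|\gamma_i(u_i)\|_\infty^{1/i},$$
and we take $f=T^r$. For $r=2$ this covers the constant-altitude quadrotor dynamics of [1], flown from rest to rest with a speed limit and free final time.

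**Assumption 1.** Each $h_j:\mathbb R^d\to\mathbb R$ is concave with maximum $1$. Call $K_j=\{h_j=1\}$ the *core* of $O_j$. Whenever some of the obstacles have a common point, their cores have a common point.

Disjoint convex bodies satisfy this assumption, with $h_j$ equal to one minus the gauge about an interior point. The cores are then points. Thin capsules around the edges of a straight-line graph in $\mathbb R^3$ also satisfy it, which covers gates and trusses. The cores are then the edges.

### B. Augmented Lagrangian Iteration

The penalty used in [1] for an inequality constraint is
$$P(y;\mu,w)=\mu[y]_++\tfrac w2[y]_+^2 .$$
Applying it at every time, with the energy cost, gives
$$J_k(q)=E(q)+\sum_j\int_0^1P\big(h_j(q);\mu_{k,j}(t),w_k\big)\,dt. \tag{1}$$
Starting from $\mu_1=0$, $w_1>0$ and an initial guess $q_0$, an inner SCP loop produces $q_k$ with $J_k(q_k)\le J_k(q_{k-1})$. Then
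$$\mu_{k+1,j}=\min\{\bar\mu,\,[\mu_{k,j}+w_kh_j(q_k)]_+\},\qquad w_{k+1}=\beta w_k, \tag{2}$$
where $\beta>1$. We call such a sequence a *run*. The update in [1] has $\bar\mu=\infty$, and a finite $\bar\mu$ is the standard safeguard [13].

## III. The Proposed Algorithm

### A. Convex Subproblem with a Shared Slack

Given a reference $\bar q$, choose any supergradient $g_j(t)$ of $h_j$ at $\bar q(t)$ and put
$$\tilde h_j(q;\bar q)(t)=h_j(\bar q(t))+g_j(t)\cdot(q(t)-\bar q(t)).$$
Concavity gives $h_j(q)\le\tilde h_j(q;\bar q)$.

For the energy, let $\tilde f(q;\bar q)=f(q)$. For the flight time, obtain $\tilde f$ by replacing $\gamma_2(u_2)$ with $\gamma_2(\tilde u_2)+L|q'-\bar q'|^2$, where $\tilde u_2$ is the linearization of $u_2$ about $\bar q$. The map $v\mapsto|v|v$ has a Lipschitz derivative, so a fixed $L$ ensures $\tilde f\ge f$. In both cases $\tilde f(\cdot\,;\bar q)$ is convex and $\tilde f(\bar q;\bar q)=f(\bar q)$.

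**Problem 2 (Convex Subproblem).** Over admissible $q$ and one scalar $\zeta$, solve
$$\min\ \tilde f(q;q_k)+\mu_k\zeta+\tfrac{w_k}2\zeta^2\quad\text{s.t.}\quad \tilde h_j(q;q_k)(t)\le\zeta\ \ \forall j,t,\qquad 0\le\zeta\le\zeta_k .$$

### B. Algorithm

**Algorithm 1.** Take an admissible $q_1$ of finite cost, $w_1>0$ and $\beta>1$. Set $\zeta_1=\chi(q_1)$ and $\mu_1=0$. For $k=1,2,\dots$:

1. Let $(q_{k+1},\zeta_{k+1})$ solve Problem 2.
2. Set $\mu_{k+1}=\mu_k+w_k\zeta_{k+1}$ and $w_{k+1}=\beta w_k$.

By concavity, $\chi(q_k)\le\zeta_k$, so $(q_k,\zeta_k)$ is feasible for Problem 2. A solution exists because the feasible set is closed and convex, and the objective is convex, lower semicontinuous and coercive in $H^r$.

As in the penalty convex–concave procedure [11], the models are upper bounds, so no trust region is needed. The shared slack is a sup-norm penalty, a classical device that [2] applies to the virtual control. The vehicle cannot lower this penalty by crossing an obstacle faster.

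## IV. Convergence Analysis

Section IV-A treats Algorithm 1, and Section IV-B treats runs of (1)–(2).

### A. Convergence of the Proposed Algorithm

Throughout this subsection, Assumption 1 holds, and $f$ is either the flight time or the energy with $D<\infty$. The letter $C$ denotes constants that depend only on the problem data and $\beta$.

**Lemma 1 (Outward Field).** *There are $\theta_0\in(0,1]$ and a smooth vector field $V$, compactly supported in $\{|x|<D\}\setminus\{x_{\rm ini},x_{\rm fin}\}$, such that*
$$h_j(x)+\theta\,g\cdot V(x)\le(1+\theta)[h_j(x)]_+-\theta \tag{3}$$
*for all $x$, all $j$, all supergradients $g$ of $h_j$ at $x$, and all $\theta\in[0,\theta_0]$.*

*Proof.* For $y\in\bigcup_jO_j$, let $I(y)=\{j:y\in O_j\}$ and choose $c(y)\in\bigcap_{j\in I(y)}K_j$. Choose an open ball about $y$ whose closure lies in $\{|x|<D\}$, misses the endpoints, and misses every $O_j$ with $j\notin I(y)$. Finitely many such balls $B_l$, with centers $y_l$, cover the obstacles. Take smooth $\psi_l\ge0$, supported in $B_l$, whose sum is $1$ on a neighborhood $N$ of the obstacles. Define
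$$V(x)=\sum_l\psi_l(x)\,(x-c(y_l)).$$

The superlevel sets of $h_j$ are compact. So for some $\delta\in(0,1]$, each set $\{h_j\ge-\delta\}$ lies in $N$ and misses every $B_l$ with $j\notin I(y_l)$.

Suppose $h_j(x)\ge-\delta$. Then $c(y_l)\in K_j$ whenever $\psi_l(x)>0$, and concavity gives $1\le h_j(x)+g\cdot(c(y_l)-x)$. Hence $g\cdot V(x)\le h_j(x)-1$, which implies (3).

Suppose $h_j(x)<-\delta$. Let $M$ bound $|g\cdot V|$. The left side of (3) is at most $-\delta+\theta M$, which is at most $-\theta$ for $\theta\le\delta/(M+1)$. ∎

Decrease $\theta_0$ so that $q^\theta=q+\theta V(q)$ is admissible whenever $q$ is admissible and $0\le\theta\le\theta_0$. The next lemma shows that the price of this move is only linear in the current cost.

**Lemma 2.** *For admissible $q$ of finite cost and $\theta\in[0,\theta_0]$, we have $\tilde f(q^\theta;q)\le(1+C\theta)f(q)$.*

*Proof.* The derivative $(V\circ q)^{(i)}$ is a sum of terms
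$$\nabla^nV(q)\,[q^{(i_1)},\dots,q^{(i_n)}],\qquad i_1+\dots+i_n=i .$$

For the flight time, $|q^{(i)}|\le CT(q)^i$, where the speed limit bounds the drag. Hence $|(V\circ q)^{(i)}|\le CT(q)^i$. The $i$-th expression in the model therefore grows by at most $C\theta T(q)^i$, including the drag terms when $i=2$. This proves the claim.

For the energy, extend $q$ by constants to $\mathbb R$. The Gagliardo–Nirenberg inequality [14] states that
$$\|q^{(i)}\|_{2r/i}\le C\|q\|_\infty^{1-i/r}\|q^{(r)}\|_2^{i/r},\qquad 1\le i\le r .$$
Since $\|q\|_\infty\le D$, Hölder's inequality gives $\|(V\circ q)^{(r)}\|_2\le C\|q^{(r)}\|_2$. ∎

Assume now that $\zeta_1<1$, and write
$$f_k=f(q_k),\qquad s_k=1-\zeta_k,\qquad \theta_k=\frac{s_{k+1}}{s_k}-1\ge0,\qquad a_k=\frac{f_k}{w_ks_k}.$$
Call step $k$ *short* if $\theta_k\le\theta_0/2$, and *long* otherwise.

**Lemma 3.** *Every step satisfies $a_{k+1}\le a_k+C$. Every short step satisfies*
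$$f_{k+1}\le(1+C\theta_k)f_k,\qquad \zeta_{k+1}\le Ca_k,\qquad \mu_{k+1}\le\max\{\mu_k,\,Cf_k/s_k\}. \tag{4}$$

*Proof.* The updates give $\mu_k\le w_k/(\beta-1)$. Comparison with the feasible pair $(q_k,\zeta_k)$ gives
$$f_{k+1}\le f_k+(\mu_k+w_k)(\zeta_k-\zeta_{k+1})\le f_k+Cw_ks_{k+1}.$$
Dividing by $w_{k+1}s_{k+1}$ proves the first claim.

By (3), the trajectory $q_k^\theta$ satisfies the linearized constraints with slack $\zeta_k-\theta s_k$. In a short step we may take $\theta=\theta_k$, for which this slack equals $\zeta_{k+1}$. Optimality and Lemma 2 give the first inequality in (4).

The other two are immediate if $\zeta_{k+1}=0$. Otherwise, move a small distance from $(q_{k+1},\zeta_{k+1})$ along the segment to $(q_k^{\theta_0},\zeta_k-\theta_0s_k)$. This preserves feasibility. The slack falls at rate at least $\theta_0s_k/2$, and by convexity $\tilde f$ rises at rate at most $Cf_k$. Optimality forces
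$$\mu_{k+1}=\mu_k+w_k\zeta_{k+1}\le Cf_k/s_k,$$
which gives both inequalities. ∎

These estimates yield the main result.

**Theorem 1 (Global Convergence with Feasibility).** *Let Assumption 1 hold, and let $f$ be the flight time, or the energy with $D<\infty$. Suppose that $q_1$ misses the cores, and put*
$$R=\frac{2+f(q_1)/w_1}{1-\chi(q_1)} .$$
*There is a constant $C$, depending only on the problem data and $\beta$, such that Algorithm 1 satisfies*
$$\chi(q_k)\le R^C\beta^{-k},\qquad f(q_k)+\mu_k\le w_1R^C\qquad\text{for all }k. \tag{5}$$
*The iterates are precompact in $C^{r-1}$, and every limit point $q_*$ is collision-free.*

*If each $h_j$ is differentiable off its core, then $q_*$ is also stationary for Problem 1: it minimizes $\tilde f(\cdot\,;q_*)$ over admissible trajectories subject to $\tilde h_j(\cdot\,;q_*)\le0$, and these constraints are strictly feasible.*

*Proof.* Since $s_k\le1$, we have $\sum_k\log(1+\theta_k)\le\log R$. So there are at most $C\log R$ long steps, and the sum of $\theta_k$ over short steps is at most $C\log R$.

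Let $K\le\infty$ be the first index with $\zeta_K\le\theta_0/4$. By (4), there is a constant $c>0$ such that $a_k\ge c$ at each short step with $k+1<K$. Put $b_k=\max\{a_k,c/\beta\}$. At those steps,
$$b_{k+1}\le(1+C\theta_k)\,b_k/\beta .$$
At every step, $b_{k+1}\le Cb_k$ by Lemma 3. Multiplying these inequalities gives $b_k\le R^C\beta^{-k}$ for $k\le K$. Since $b_k\ge c/\beta$, the index $K$ is finite and $\beta^K\le R^C$.

For $k\ge K$ we have $\theta_k\le\zeta_k/s_k\le\theta_0/3$, so all later steps are short. Hence $a_k\le R^C\beta^{-k}$ for every $k$, which bounds $f_k=a_kw_ks_k$. For $k\le K$, the bounds on $\zeta_k$ and $\mu_k$ follow from $\zeta_k\le1$, $\mu_k\le w_k/(\beta-1)$ and $\beta^K\le R^C$. For $k>K$ they follow from (4). This proves (5).

Bounded cost gives a bound in $H^r$, hence precompactness in $C^{r-1}$. Limit points have depth zero by (5).

Finally, $f_k$ converges, by (4) and the summability of $\theta_k$. Let $q_k\to q_*$ along a subsequence, so that $f(q_*)\le\lim f_k$. By (3), $\tilde h_j(q_*^{\theta_0};q_*)\le-\theta_0$, which is strict feasibility.

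Let $q$ be admissible, of finite cost, with $\tilde h_j(q;q_*)\le0$ for all $j$. For $\lambda\in(0,1)$ put $p=(1-\lambda)q+\lambda q_*^{\theta_0}$. The gradients of $h_j$ are continuous off the cores, so $(p,\zeta_{k+1})$ is feasible for Problem 2 far along the subsequence. Thus
$$f_{k+1}\le\tilde f(p;q_k)\to\tilde f(p;q_*).$$
Letting $\lambda\to0$ and using convexity gives $\tilde f(q_*;q_*)\le\tilde f(q;q_*)$. ∎

**Remark 1 (Almost every initial guess).** Suppose the cores have dimension at most $d-2$, as in both examples after Assumption 1. Let $q$ be Lipschitz and let $\omega(t)=t^r(1-t)^r$. Then $q+\omega\xi$ misses the cores for almost every $\xi\in\mathbb R^d$. Indeed, the exceptional $\xi$ form the images of the sets $(0,1)\times K_j$, of dimension at most $d-1$, under the locally Lipschitz map $(t,c)\mapsto(c-q(t))/\omega(t)$.

**Remark 2 (Finite termination).** For small $\epsilon>0$, the functions $(h_j+\epsilon)/(1+\epsilon)$ still satisfy Assumption 1. With this margin, all iterates after the first $O(\log R+\log(1/\epsilon))$ are exactly collision-free. For disjoint bodies described by gauges, Lemma 1 needs only one cutoff function per body. The constant $C$ then depends on the obstacles only through their inner and outer radii and their clearances, and not on their number.

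**Remark 3 (Fleets).** Let $x=(x_1,\dots,x_n)$ collect the positions of several vehicles in open space, with separation constraints $h_{il}=1-|x_i-x_l|/\rho\le0$. These obstacles are unbounded, but all their cores contain the origin. Inequality (3) holds for $V(x)=\psi(x)x$, where $0\le\psi\le1$, $\psi=0$ near the two endpoint configurations, and $\psi=1$ outside small neighborhoods of them. The derivatives of $V$ are bounded. So Theorem 1 holds for the flight time with $D=\infty$, provided no two vehicle centers coincide at any time in the initial guess.

**Remark 4 (Discretization).** Take the flight time with $r=2$, replace derivatives by difference quotients on a uniform mesh, and impose the constraints at the nodes. Lemma 2 holds uniformly in the mesh, because
$$|\Delta^2V(q)|\le\|\nabla V\|_\infty|\Delta^2q|+\|\nabla^2V\|_\infty\max|\Delta q|^2,$$
where $\Delta$ here is the forward difference. Hence so does (5). The cost bound keeps consecutive nodes within a fixed multiple of the mesh size, so on a fine mesh they cannot step over an obstacle.

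**Remark 5 (Limits of the result).** The condition on cores cannot be dropped. Take two discs in the plane with overlapping interiors, whose cores are their distinct centers. Let $q_1$ cross the open segment between the centers once. Consecutive iterates are joined by linear homotopies that miss the cores, so every iterate meets that segment and the depth stays bounded away from zero.

The theorem also does not promise a prescribed flight time. Deciding whether one can be met is NP-hard already for $r=1$, since it includes the $\ell_1$ shortest-path problem among disjoint balls in $\mathbb R^3$ [15].

### B. Convergence of the Time-Integrated Penalty under Velocity Control

We return to (1)–(2), with $r=1$, $D=\infty$ and $\bar\mu<\infty$.

**Assumption 2.** The obstacles are disjoint. Each $h_j$ is $C^3$, tends to $-\infty$ at infinity, and has nonzero gradient on $\{h_j=0\}$. On $O_j$,
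$$\operatorname{tr}\nabla^2h_j-\tau^\top\nabla^2h_j\,\tau<0\qquad\text{for all unit vectors }\tau. \tag{6}$$

Condition (6) holds if $\nabla^2h_j\prec0$, for example for ellipsoids of any eccentricity. More generally, every smooth compact domain whose boundary has positive mean curvature has such a defining function [16]. This includes thin solid tori.

Put $U=\frac12\sum_j[h_j]_+^2$. For $\delta\in(0,1]$, call an admissible $q\in W^{2,\infty}$ *$\delta$-stationary* for (1) if the following hold, with the index $k$ omitted.

**(S1)** There are measurable $y_j,\nu_j$ such that, almost everywhere,
$$|y_j-h_j(q)|\le\frac{\delta}{1+w},\qquad \nu_j\in\partial_yP(y_j;\mu_j,w),\qquad \Big|q''-\sum_j\nu_j\nabla h_j(q)\Big|\le\delta .$$

**(S2)** For every Lipschitz $\eta$ supported in an interval on which $h_j(q)\ge\delta/(1+w)$,
$$\int|\eta'|^2+w(\nabla h_j\cdot\eta)^2+(\mu_j+wh_j)\,\eta^\top\nabla^2h_j\,\eta\ \ge\ -\delta\int|\eta|^2 .$$

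Every local minimizer satisfies both conditions. They can also be reached by the following inner loop. From $\bar q$, linearize the $h_j$ in (1), add $\frac\kappa2\int|q-\bar q|^2$, and minimize. Double $\kappa$ until the value of $J$ at the minimizer is at most the minimum of the model. Stop if the new point is $\delta$-stationary. If (S2) fails, minimize $J$ along a violating direction $\eta$. Then repeat.

**Lemma 4.** *This inner loop stops after finitely many steps.*

*Proof.* All iterates and trial points are bounded in $H^1$, hence uniformly. The linearization error is $O(\int|q-\bar q|^2)$, so $\kappa$ stays bounded.

By strong convexity, an accepted step lowers $J$ by at least $\frac12\|q'-\bar q'\|_2^2$. In an infinite loop these steps would therefore tend to zero uniformly. The optimality condition of the convex subproblem would then give (S1) at all late steps, with $y_j$ the linearized constraint.

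If (S2) fails, normalize $\int|\eta|^2=1$. The violated inequality bounds $\|\eta'\|_2$, hence $\|\eta\|_\infty$. For a fixed small $\alpha$, the paths $q\pm\alpha\eta$ stay in $\{h_j>0\}$ on the support of $\eta$. By Taylor's theorem, one of them lowers $J$ by a fixed amount. Since $J\ge0$, this happens only finitely often. ∎

The next lemma shows that a deep crossing is unstable in the limit of large weight. It adapts Synge's parallel-variation argument [12] to the metric $h^2|dx|^2$.

**Lemma 5 (Crossings Are Unstable).** *Let $h=h_j$, and let $p:\mathbb R\to\{h>0\}$ satisfy $p''=h\nabla h$ and $|p'|=h$. Then*
$$Q(\eta)=\int_{\mathbb R}|\eta'|^2+(\nabla h\cdot\eta)^2+h\,\eta^\top\nabla^2h\,\eta$$
*is negative for some compactly supported Lipschitz $\eta$. Here $h$ and its derivatives are evaluated along $p$.*

*Proof.* The unit tangent $\tau=p'/h$ satisfies $\tau'=\nabla h-(\nabla h\cdot\tau)\tau$. Transport a unit normal $n$ by $n'=-\sigma\tau$, where $\sigma=\nabla h\cdot n$. This transport preserves orthonormal frames of $\tau^\perp$.

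Let $\varphi,\psi$ be compactly supported scalar functions. Using $p'''=\nabla^2U(p)\,p'$ and integrating by parts, we obtain
$$Q(\psi p')=\int h^2\psi'^2,\qquad Q(\varphi n)=\int\varphi'^2+\varphi^2\big(2\sigma^2+h\,n^\top\nabla^2h\,n\big).$$
The associated bilinear form satisfies
$$Q(\varphi n,\psi p')=\int\psi'\big[(\varphi n)'\cdot p'-\varphi\,n\cdot p''\big]=-2\int h\sigma\varphi\psi' .$$
Therefore
$$Q(\varphi n+\psi p')=\int\varphi'^2+\varphi^2\big(h\,n^\top\nabla^2h\,n-2\sigma^2\big)+(h\psi'-2\sigma\varphi)^2 .$$

Choose $\psi'=2\sigma\varphi/h$ on an interval containing the support of $\varphi$, and then return $\psi$ linearly to zero over a long interval. Since $h$ is bounded, the integral of the last square can be made arbitrarily small.

Suppose $Q\ge0$. Summing over a transported orthonormal frame gives
$$0\le(d-1)\int\varphi'^2+\int\varphi^2h\,\big(\operatorname{tr}\nabla^2h-\tau^\top\nabla^2h\,\tau\big).$$
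Take $\varphi(s)=[1-|s|/S]_+$ and let $S\to\infty$. The first term tends to zero. By (6), the second is negative and decreasing in $S$. This is a contradiction. ∎

**Lemma 6 (No Spurious Deep Minima).** *There is a constant $C$, depending only on the problem data and $\bar\mu$, such that every $\delta$-stationary $q$, for any $w>0$ and $0\le\mu_j\le\bar\mu$, satisfies*
$$w\,\chi(q)\le C\,(1+E(q)). \tag{7}$$

*Proof.* By (S1), $|\nu_j-w[h_j]_+|\le\bar\mu+1$, and both terms vanish where $h_j<-1$. Hence $|q''-w\nabla U(q)|\le A$ for a constant $A$.

Put $e=\frac12|q'|^2-wU(q)$. Then $|e'|\le A|q'|$, $e(0)\ge0$ and $\int e\le E$. It follows that
$$\|e\|_\infty\le E+A\sqrt{2E}\le C(1+E). \tag{8}$$
Suppose $\chi=\chi(q)>0$. It is attained by some $h=h_j$ at an interior time $t_0$.

*Shallow case.* Let $M$ bound $\|\nabla^2h_j\|$ on $O_j$ for all $j$. Near $t_0$, the function $y=h(q)$ satisfies, almost everywhere,
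$$y''\ge wy|\nabla h|^2-A|\nabla h|-M(2|e|+wy^2).$$
The right side is continuous, and it cannot be positive at a maximum of $y$. By (8),
$$w\chi\,\big(|\nabla h(q(t_0))|^2-M\chi\big)\le C(1+E).$$
There are $\chi_0,c>0$ such that $|\nabla h_j|^2-Mh_j\ge c$ on $\{0\le h_j\le\chi_0\}$ for all $j$. This proves (7) when $\chi\le\chi_0$.

*Deep case.* Since $\chi$ is bounded, it suffices to bound $(1+E)/w$ below when $\chi>\chi_0$. Suppose instead that $(1+E(q_n))/w_n\to0$ along a sequence of such trajectories, with deepest times $t_n$ in a fixed obstacle $O_j$. Then $w_n\to\infty$. The rescaled paths $p_n(s)=q_n(t_n+s/\sqrt{w_n})$ satisfy
$$|p_n''-\nabla U(p_n)|\le A/w_n,\qquad \tfrac12|p_n'|^2-U(p_n)\to0\ \text{ uniformly}.$$

Along a subsequence, $(p_n(0),p_n'(0))$ converges. Let $p$ be the solution of $p''=\nabla U(p)$ on $\mathbb R$ with the limiting data. It satisfies $|p'|^2=2U(p)$ and $h(p(0))\ge\chi_0$. While $h(p)>0$, we have $|p'|=h(p)$, so $|(h\circ p)'|\le C\,h(p)$. Thus $h(p)>0$ for all time.

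The field $\nabla U$ is Lipschitz, so Gronwall's inequality gives $p_n\to p$ uniformly on bounded parts of the domains of the $p_n$. These domains exhaust $\mathbb R$, because the endpoints lie outside $O_j$.

Apply (S2) to $\eta(\sqrt{w_n}(t-t_n))$, divide by $\sqrt{w_n}$, and pass to the limit. This gives $Q(\eta)\ge0$ for all compactly supported Lipschitz $\eta$, contradicting Lemma 5. ∎

**Theorem 2 (Feasibility from Every Initial Guess).** *Let $r=1$, $D=\infty$ and $\bar\mu<\infty$, and let Assumption 2 hold. Take any admissible $q_0$, any $w_1>0$ and any $\beta>1$. Every run in which $q_k$ is $\delta_k$-stationary, with $\delta_k\to0$, has bounded energy and satisfies $\chi(q_k)=O(\beta^{-k})$.*

*The iterates $q_k$, $k\ge1$, are precompact in $C^1$. Each limit point is collision-free and satisfies the KKT conditions*
$$q''=\sum_j\nu_j\nabla h_j(q),\qquad 0\le\nu_j\in L^\infty,\qquad \nu_j\,h_j(q)=0 .$$

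*Proof.* Write $\chi_k=\chi(q_k)$, $E_k=E(q_k)$, $\Phi_k=\int U(q_k)$ and $F_k=1+E_k+w_k\Phi_k$. The descent property gives
$$F_{k+1}\le F_k+(\beta-1)w_k\Phi_k+\bar\mu\chi_k. \tag{9}$$
Dividing by $w_{k+1}$,
$$\frac{F_{k+1}}{w_{k+1}}\le\frac{F_k}{w_k}-\Big(1-\frac1\beta\Big)\frac{1+E_k}{w_k}+\frac{\bar\mu\chi_k}{w_{k+1}} .$$
The last term is summable. Hence $\sum_k(1+E_k)/w_k<\infty$, and (7) gives $\sum_k\chi_k<\infty$.

Using (7) again, $w_k\Phi_k\le\frac12w_k\chi_k^2\le C\chi_kF_k$. So (9) gives $F_{k+1}\le(1+C\chi_k)F_k$, and $F_k$ is bounded. By (7), $w_k\chi_k$ is bounded.

The functions $\nu_j$ in (S1) are now uniformly bounded, so $q_k$ is bounded in $W^{2,\infty}$. Passing to $C^1$ limits of $q_k$ and weak-$*$ limits of $\nu_j$ in (S1) gives the KKT conditions. ∎

## V. Example: A Trap for Force-Controlled Vehicles

A vehicle can lower a time-integrated penalty by speeding up, which is why CHOMP [10] integrates its obstacle cost over arc length. Theorem 2 shows that this effect creates no lasting trap when $r=1$. For $r\ge2$ it does, because a fast trajectory is too stiff to bend around the obstacles.

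Let $d=2$, $x_{\rm ini}=(-5,0)$ and $x_{\rm fin}=(5,0)$. For $0<\epsilon\le1/10$, take $h_j(x)=1-|x-z_j|^2$ with
$$z_1=(0,\,1-\epsilon),\qquad z_2=(3,\,-1+\epsilon),\qquad z_3=(-3,\,-1+\epsilon).$$
These three discs satisfy Assumptions 1 and 2.

**Theorem 3 (Persistent Colliding Minima).** *Let $r\ge2$ and $\beta>1$. There are $\epsilon>0$ and $D_0<\infty$ such that the following holds for every $D\in[D_0,\infty]$, every $\bar\mu\in[0,\infty]$, and all sufficiently large $w_1$.*

*There is a run of (1)–(2) in which each $q_k$ is a local minimizer of $J_k$, $\chi(q_k)\ge\epsilon/2$, and $E(q_k)\to\infty$. No continuous deformation of $q_k$ along which $J_{k+1}$ is nonincreasing reaches a collision-free trajectory.*

*Proof.* The constants $C$ and $C_1,C_2,C_3\ge1$ depend only on $r$ and $\beta$. Write $q=(x,y)$.

*Step 1: Straight lines.* For $(\alpha,\sigma)\in B=[-\frac1{10},\frac1{10}]^2$, put
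$$X(\alpha,\sigma)=\int_{-4}^4U(x,\alpha+\sigma x)\,dx .$$
At $x=0$ and $x=\pm3$, the line lies at signed distances $\epsilon+\alpha$ and $\epsilon-\alpha\mp3\sigma$ inside the three discs. The largest of these is at least $\epsilon$ on $B$, and at least $1/10$ on $\partial B$. Hence:

- $c_*=\min_BX$ is positive;
- $X\ge c_1>0$ on $\partial B$, with $c_1$ independent of $\epsilon$;
- $c_0=X(0,0)$ tends to zero with $\epsilon$.

*Step 2: A fast trajectory.* For a weight $w$, define a speed $v$ and a run-up length $\ell$ by
$$v^{2r}=c_0w\,\ell^{2r-3},\qquad \ell=D/2\ \text{ if }D<\infty,\qquad \ell=v/8\ \text{ if }D=\infty .$$
Put $\Lambda=c_0w/v=v^{2r-1}/\ell^{2r-3}$. Then $v\to\infty$ as $w\to\infty$, and $v(\beta w)\le\beta v(w)$. Also, $\Lambda$ is increasing in $w$ and is $o(w)$. We take $D_0\ge20$ and $w$ large, so that $D_0/2\le\ell\le v/8$.

Fix smooth odd functions $\varphi,\psi$ that take values in $[0,1]$ on $[0,\infty)$ and satisfy:

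- $\varphi(s)=s$ and $\psi(s)=0$ on $[0,\frac12]$;
- $\varphi\ge\frac12$ on $[\frac12,1]$;
- $\psi=1$ on $[1,\infty)$, and $\varphi=0$ on $[2,\infty)$.

For $t_0\in[\frac14,\frac34]$, the trajectory
$$x=\ell\varphi(s)+5\psi(s),\qquad y=0,\qquad s=v(t-t_0)/\ell,$$
is admissible. It crosses the strip $|x|\le4$ once, at speed $v$. Its energy is at most $C\Lambda$, and its quadratic penalty equals $\Lambda$.

Suppose that
$$\|\mu\|_1:=\sum_j\int\mu_j\le c_0w. \tag{10}$$
The multiplier term of $J$, averaged over $t_0$, is at most $4\|\mu\|_1/v\le4\Lambda$. So some choice of $t_0$ gives $J\le C_1\Lambda$.

*Step 3: The trap.* For $\vartheta\in(0,1]$, let $\mathcal N_w$ consist of the admissible $q$ for which, at some time $t_0$,
$$x(t_0)=0,\qquad u:=x'(t_0)\ge\vartheta v,\qquad (\alpha,\sigma):=\big(y(t_0),\,y'(t_0)/u\big)\in B .$$
This set is closed among admissible trajectories under $C^1$ convergence, and it contains the trajectory of Step 2. Let $\mathcal S$ be the set of admissible $q$ with $J(q)\le(\beta+2)C_1\Lambda$.

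Take $q\in\mathcal N_w\cap\mathcal S$, extend it by constants, and put $p(s)=q(\ell s/v)/\ell$. Then $\|p^{(r)}\|_2^2=2E/\Lambda\le C$. Also $\|p\|_\infty\le C$. This is immediate if $D<\infty$, and it follows from $\|q\|_\infty\le5+\sqrt{2E}\le Cv$ if $D=\infty$.

Since $r\ge2$, Sobolev's inequality on unit intervals shows that $p'$ is bounded and $\frac12$-Hölder, with constant $C$. Thus $u\le Cv$. Moreover, for $|t-t_0|\le4/u$,
$$|q(t)-q(t_0)-(t-t_0)q'(t_0)|\le\rho:=C\vartheta^{-3/2}\ell^{-1/2}.$$
The function $U$ is Lipschitz and vanishes at the endpoints, so $J(q)\ge(w/u)\,(X(\alpha,\sigma)-C\rho)$. Consequently,
$$X(\alpha,\sigma)-C\rho\le C_2c_0\,u/v\le C_3c_0. \tag{11}$$

Choose $\epsilon$ so that $C_3c_0<c_1/2$. Next put $\vartheta=c_*/(4\beta C_2c_0)$. Finally choose $D_0$ so large that $C\rho\le c_*/2$ and $\rho\le\epsilon/2$. Then (11) and Step 1 give
$$(\alpha,\sigma)\in\operatorname{int}B,\qquad u\ge2\beta\vartheta v,\qquad \chi(q)\ge\epsilon/2. \tag{12}$$
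The crossing of $x=0$ is transversal, so all admissible trajectories close to $q$ lie in $\mathcal N_w$. Hence $\mathcal N_w\cap\mathcal S$ is both open and closed in $\mathcal S$.

*Step 4: The run.* Assume (10) at index $k$. It holds at $k=1$. Bounded sets in $H^r$ are weakly precompact and embed compactly in $C^1$, so $J_k$ has a minimizer $q_k$ on $\mathcal N_{w_k}$. By Step 2, $J_k(q_k)\le C_1\Lambda(w_k)$. By Step 3, $q_k$ is a local minimizer among all admissible trajectories and satisfies (12).

In particular $q_k\in\mathcal N_{w_{k+1}}$, so $J_{k+1}(q_{k+1})\le J_{k+1}(q_k)$. By (2) and the Cauchy–Schwarz inequality,
$$\|\mu_{k+1}\|_1\le c_0w_k+\sqrt{2C_1w_k\Lambda(w_k)}\le c_0w_{k+1}$$
when $w_1$ is large. So the induction continues, and taking $q_0=q_1$ gives a run. The speeds in (12) tend to infinity, hence so do the energies.

Finally, (2) gives $J_{k+1}(q_k)\le(\beta+2)J_k(q_k)$. Thus $q_k$ lies in the set $\mathcal N_{w_{k+1}}\cap\mathcal S$ formed with $J_{k+1}$. A continuous descent cannot leave this set, and all its members collide by (12). ∎

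On the same instance, with any finite $D\ge D_0$, Algorithm 1 drives the depth to zero from every initial guess that misses the three centers.

## VI. Conclusions

This paper has derived feasibility guarantees for SCP from conditions on the vehicle and the obstacles. With a safeguard and a curvature test, the time-integrated penalty of `SCvx*` has such a guarantee under velocity control. At every higher order it has persistent colliding minima, even among three discs. Sharing one slack restores the guarantee at all orders, with a geometric rate in the number of convex programs. The guarantees concern feasibility and stationarity. They do not give global optimality, and they do not cover nonholonomic vehicles or a prescribed flight time.
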